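# Be Almost Greedy: Optimal Regret with a Reservoir of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

When arms are drawn from a large reservoir, a learner need not protect every good arm from bad luck. It is enough that one of them is never underestimated. This observation explains why the Greedy algorithm works on a subsample of arms, but the bounds derived from it have not matched the lower bounds.

We add to Greedy the cheapest bonus that protects a good arm with probability one half, and we prove that no policy does better. For every reservoir of Gaussian arms and every horizon, this determines the optimal regret up to universal constants. The answer involves an entropy of the gaps.

We then close three logarithmic gaps. With a proportion $p$ of optimal arms and an unknown minimal gap $\Delta_{\min}$, regret $O(\log T/(p\Delta_{\min}))$ is achievable, so the factor $\log(1/\Delta_{\min})$ of de Heide et al. (2021) is unnecessary. We also obtain the exact orders of the cumulative regret in the model of Wang, Audibert and Munos (2008), and of the simple regret in that of Carpentier and Valko (2015). For Gaussian arms with uniform means, the optimal regret is $(1+o(1))\sqrt{2T\log T\log\log T}$.

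## 1 Introduction

In some bandit problems there are too many arms to try each of them once. The usual model is a reservoir (Berry et al., 1997; Wang et al., 2008). At each round, the learner either returns to an arm it has already seen or draws a new one at random. The main decision is how much evidence to require before giving up on an arm.

Classical algorithms require a great deal, because losing the best arm is costly. The Greedy algorithm, which pulls the arm with the highest empirical mean, requires almost none. Jedor, Louëdec and Perchet (2021) showed that Greedy still has sublinear regret on a large enough subsample. Among many near-optimal arms, one is likely never to be underestimated, and this single arm prevents all the poor arms from being pulled for long.

Their argument needs no high-probability guarantee on any individual arm. We ask what the cheapest constant-probability guarantee costs. The following informal example shows that the answer has some structure.

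**Example 1.** Let rewards be Gaussian with unit variance, with means uniform on $[0,1]$. To find an $\varepsilon$-optimal arm, we must try about $1/\varepsilon$ arms. Rejecting an arm with gap $2^{-k}$, by a test that rejects a good arm with probability $\gamma_k$, costs regret about $2^k\log(1/\gamma_k)$. Such arms have frequency about $2^{-k}$, so each of the $\log(1/\varepsilon)$ scales costs about $\log(1/\gamma_k)$ per arm tried. A good arm must pass the tests at all scales, so most $\gamma_k$ must be at most of order $1/\log(1/\varepsilon)$. The regret is then about
$$\varepsilon T+\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon),$$
whose minimum is of order $\sqrt{T\log T\log\log T}$.

We prove that this accounting is correct for every reservoir and against every policy.

**Our results.** We first give a generic upper bound for an almost greedy algorithm, together with a matching lower bound (Section 3). We then treat three problems.

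- For reservoirs with a polynomial tail, we determine the order of the optimal regret for every exponent. For the uniform reservoir we also find the leading constant (Section 4).
- For pure exploration, we determine the order of the simple regret in the range where it was known only up to logarithms (Section 5).
- For bandits with many optimal arms, we match the gap-dependent lower bound without knowing the gap (Section 6).

**Detailed comparison with prior work on Greedy.** Our upper bounds follow the good-event argument of Jedor et al. (2021, Theorem 1), which generalizes a Bayesian analysis of Bayati et al. (2020). Jedor et al. bound the worst-case regret of Greedy itself. They do not try to determine the optimal regret, and they study neither gap-dependent regret nor pure exploration. Wang et al. (2008) and de Heide et al. (2021) also use the abundance of good arms to shrink confidence bounds.

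Two ingredients are new. The first is a converse that holds for every policy, however rarely it keeps a good arm. The second is a data-driven way of sharing the error probability among scales.

**Related work on bandit models.**

*Infinite-armed bandits.* Suppose that a new arm is $\varepsilon$-optimal with probability of order $\varepsilon^\beta$. Wang et al. (2008) proved the lower bound $\Omega(T^{\beta/(\beta+1)})$. When the best mean is below one, their upper bounds are $O(T^{\beta/(\beta+1)}\log T)$ for $\beta>1$ and $\widetilde O(\sqrt T)$ for $\beta\le1$. For $\beta=1$, Bayati et al. (2020) also obtain $\widetilde O(\sqrt T)$ and $\Omega(\sqrt T)$. Sharp results are known when the noise vanishes near the best mean (Berry et al., 1997; Bonald and Proutière, 2013; Chan and Hu, 2018). For instance, Bernoulli arms with uniform means have optimal regret asymptotic to $\sqrt{2T}$. We treat noise that does not vanish.

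*Pure exploration.* Carpentier and Valko (2015) showed that the simple regret is of order $T^{-1/2}$ for $\beta<2$. For $\beta\ge2$ they obtained $T^{-1/\beta}$ up to logarithmic factors. The iterated-logarithm cost of testing at an unknown scale goes back to Farrell (1964). Gap entropy, and lower bounds based on disjoint windows of stopping times, come from work on finite-armed best-arm identification (Chen and Li, 2015; Chen, Li and Qiao, 2017). Our Lemma 4 builds on that method.

*Many optimal arms.* Worst-case regret was studied by Zhu and Nowak (2020) and Ji et al. (2026). De Heide et al. (2021) posed the gap-dependent problem and solved it up to a factor $\log(1/\Delta_{\min})$. To remove this factor we use the step-up rule of Benjamini and Hochberg (1995), which Jamieson and Jain (2018) applied in bandits to control false discoveries.

## 2 Preliminaries

Arms are drawn independently from a reservoir. An arm yields i.i.d. rewards with mean $\mu\in[0,1]$ and 1-subgaussian noise. This covers rewards in $[0,1]$. Let $\mu^\star$ be the essential supremum of the means. Let $\nu$ be the law of the gap $\Delta=\mu^\star-\mu$ of a new arm, and put $F(x)=\nu([0,x])$.

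The horizon $T\ge2$ is known. If $A_t$ is the arm pulled at round $t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$
A reservoir is *Gaussian* if its rewards are $\mathcal N(\mu,1)$. For such a reservoir, $R_T^\star(\nu)$ is the infimum of the regret over all policies, which may know $\nu$ and $\mu^\star$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. We write
$$I_k=(2^{-k-1},2^{-k}]\quad(k\ge0),\qquad m=\lceil\log_2\sqrt T\rceil .$$

**The AlmostGreedy algorithm.** Fix finitely many pairs $(d_k,\gamma_k)$ with $d_k>0$ and $\gamma_k\in(0,1)$. An arm with empirical mean $\widehat\mu(n)$ after $n$ pulls has index
$$U(n)=\widehat\mu(n)+\min_k\Big\{d_k+\frac{\log(1/\gamma_k)}{2d_kn}\Big\}.\tag{1}$$
With a single pair, this ranks arms as Greedy does after a fixed amount is added to each arm's first reward. Taking a minimum of linear boundaries is a standard device (Howard et al., 2021).

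A *profile* is a probability vector $\pi=(\pi_0,\dots,\pi_{m-1})$. Its index is (1) with $d_k=2^{-k-3}$ and $\gamma_k=\pi_k/2$, omitting the $k$ for which $\pi_k=0$.

> **Algorithm 1 (AlmostGreedy).** Draw $K$ arms and pull each once. Afterwards, always pull an arm with the highest index.

> **Algorithm 2 (sequential version, with level $L$).** Pull the current arm until its index falls below $L$. Then replace it by a new arm.

We call an arm *safe* if $U(n)\ge\mu$ for all $n\ge1$. With the index of a profile, every arm is safe with probability at least $1/2$ (Lemma 9).

## 3 Generic bounds

For $\varepsilon\ge0$ and $k<m$, put $w_k=2^k\nu(I_k\cap(2\varepsilon,1])$. Define
$$H_\varepsilon(\pi)=\sum_{k<m}w_k\log\frac e{\pi_k}+T\int_{2\varepsilon<\Delta\le2^{-m}}\Delta\,d\nu,\qquad H_\varepsilon=\min_\pi H_\varepsilon(\pi),$$
where terms with $w_k=0$ are omitted. The integral accounts for gaps too small to be detected. The minimum is attained at $\pi_k\propto w_k$. The sum then equals $\sum_kw_k$ multiplied by one plus the entropy of $\pi$.

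We begin with the upper bounds. The proofs for this section are in Appendix A.

**Theorem 1.** *Fix a profile $\pi$. For every $\varepsilon\in[0,1]$, Algorithm 1 satisfies*
$$R_T\le2\varepsilon T+2T\int_\varepsilon^1e^{-KF(x)/2}\,dx+CKH_\varepsilon(\pi).$$
*For every $\varepsilon>0$, Algorithm 2 with level $\mu^\star-\varepsilon$ satisfies*
$$R_T\le2\varepsilon T+C\,\frac{H_\varepsilon(\pi)}{F(\varepsilon)}.$$

Algorithm 1 does not use $\mu^\star$. The next result shows that the second bound cannot be improved.

**Theorem 2.** *For every $\nu$, $T$ and $\varepsilon>0$,*
$$R^\star_T(\nu)\ge c\min\Big\{\varepsilon T,\ \frac{H_\varepsilon}{F(\varepsilon)}\Big\}.$$

**Corollary 3.** *For every $\nu$ and $T$, we have $c\Psi\le R_T^\star(\nu)\le C\Psi$, where*
$$\Psi=\inf_{\varepsilon>0}\Big\{\varepsilon T+\frac{H_\varepsilon}{F(\varepsilon)}\Big\}.$$

*Proof.* The upper bound is Theorem 1. If $\Psi>0$, take $\varepsilon=\Psi/(2T)$. Then $H_\varepsilon/F(\varepsilon)\ge\Psi/2$, and Theorem 2 applies. ∎

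Theorem 2 rests on a statement about a single arm. Under $\mathbb P_\Delta$, let $Y$ be a Brownian motion with drift $\Delta$ and unit variance. At integer times, $Y$ has the law of the cumulative shortfall from $\mu^\star$ of a Gaussian arm with gap $\Delta$. Stopping times may use independent randomness.

**Lemma 4.** *Let $N\ge2$ and $x\ge0$. Let $\tau\le N$ be a stopping time with $a:=\mathbb E_x\tau/N>0$.*

*(i) For every $v>0$, $\ \mathbb E_{x+v}\tau\ge\frac a{14}\min\{N,v^{-2}\}$.*

*(ii) For every $\eta\in(0,1]$ and $j\ge1$, the set*
$$\big\{v\ge1/(4\sqrt N):\ \mathbb E_{x+v}\tau\le aj/v^2\big\}$$
*meets at most $C_\eta e^{(1+\eta)j/2}$ of the intervals $I_k$. Here $C_\eta$ depends only on $\eta$.*

*(iii) There is a probability vector $\pi$, indexed by $k<\lceil\log_2\sqrt N\rceil$, such that*
$$\mathbb E_\Delta\tau\ge c\,a\,4^k\log(e/\pi_k)\qquad\text{whenever }\Delta\in I_k\text{ and }\Delta>2x.$$

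**Remark.** Part (iii) says that every way of abandoning arms is as costly as the index of some profile. The linear dependence on $a$ is essential. A policy may, like Greedy, try very many arms and keep each good one with a tiny probability. An argument restricted to tests with constant error would not cover such policies.

## 4 Infinite-armed bandits

We now consider the tail condition of Wang et al. (2008).

**Assumption A.** There are $\beta,c_1,c_2>0$ such that $c_1x^\beta\le F(x)\le c_2x^\beta$ for all $x\in[0,1]$.

In Theorems 5 and 7, the constants and the meaning of "large $T$" may depend on $\beta,c_1,c_2$. The proofs for this section are in Appendix B.

**Theorem 5.** *Under Assumption A, let*
$$r_T=\begin{cases}\sqrt T&\text{if }\beta<1,\\ \sqrt{T\log T\log\log T}&\text{if }\beta=1,\\ T^{\beta/(\beta+1)}&\text{if }\beta>1.\end{cases}$$
*For large $T$, Algorithm 1, tuned using only $\beta$ and $T$, has regret at most $Cr_T$. On every Gaussian reservoir satisfying the assumption, every policy has regret at least $cr_T$.*

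The logarithms in the earlier upper bounds can therefore be removed when $\beta\ne1$. When $\beta=1$, neither of the earlier bounds was tight. The lower bounds for $\beta\neq1$ recover known orders (Wang et al., 2008; Carpentier and Valko, 2015).

**Remark (bounded rewards).** The same rates are optimal for rewards in $[0,1]$ with any best mean $b\in(0,1)$. Let $\Phi$ be the standard normal distribution function. Replace each Gaussian reward $X$ by $\mathbf 1\{X-\mu^\star+\Phi^{-1}(b)>0\}$. This gives a Bernoulli arm with mean $\Phi(\Phi^{-1}(b)-\Delta)$, whose gap lies between $c_b\Delta$ and $\Delta$ for some $c_b>0$. Assumption A is preserved, with other constants. Any policy for these arms can be run on the Gaussian ones, so the lower bound transfers.

For the reservoir of Example 1, we can identify the constant.

**Theorem 6.** *If $\nu$ is uniform on $[0,1]$, then as $T\to\infty$,*
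$$R^\star_T(\nu)=(1+o(1))\sqrt{2T\log T\log\log T}.$$

This is the Gaussian counterpart of the value $\sqrt{2T}$ found by Bonald and Proutière (2013) for Bernoulli arms.

## 5 Pure exploration

Here the learner recommends one arm after $T$ pulls. Its *simple regret* is the gap of that arm. We treat $\beta\ge2$, the range in which the bounds of Carpentier and Valko (2015) do not match. The proof is in Appendix C.

**Theorem 7.** *Under Assumption A, let*
$$\rho_T=\begin{cases}\sqrt{\log T\log\log T/T}&\text{if }\beta=2,\\ T^{-1/\beta}&\text{if }\beta>2.\end{cases}$$
*Fix $\delta\in(0,1)$ and let $T$ be large. With a suitable $K$ and profile, the arm most pulled by Algorithm 1 has gap at most $C_\delta\rho_T$ with probability at least $1-\delta$. On every Gaussian reservoir satisfying the assumption, every policy has simple regret above $c\rho_T$ with probability at least $1/2$.*

The critical exponent moves from 1 to 2 because the cost of an arm is now its number of pulls rather than its regret. The remark on bounded rewards applies here as well.

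## 6 Bandits with many optimal arms

We finally turn to the model of de Heide et al. (2021).

**Assumption B.** We have $\nu(\{0\})\ge p$, and every positive gap is at least $\Delta_{\min}\in(0,1]$. The learner knows $p$, but neither $\Delta_{\min}$ nor $\mu^\star$.

De Heide et al. show that knowledge of $p$ is necessary. Their Theorem 1 gives regret
$$O\Big(\frac{\log T\,\log(1/\Delta_{\min})}{p\Delta_{\min}}\Big).$$
Their Theorem 2 states that, for $\Delta_{\min}<1/4$ and $p\le1/4$, every policy has regret at least
$$\min\Big\{\frac{\max\{\log(\Delta_{\min}^2T/16),0\}}{60\,p\Delta_{\min}},\ \sqrt T\Big\}\tag{2}$$
on some such reservoir.

To match (2), the error probability should be concentrated near the unknown scale $\Delta_{\min}$. Lemma 4 shows that no fixed rule is cheap at every scale. We therefore give each scale an error probability proportional to the *fraction of the sampled arms rejected there*. These fractions always sum to at most one. A scale that contains many poor arms then uses a small bonus, while a scale that contains few can afford a large one.

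> **Algorithm 3.** Let $\ell=\lceil\log_2T\rceil$. Draw a pool of $K=\lceil16\ell/p\rceil$ arms and set $L=0$. For $s=0,\dots,\ell-1$, put $n_s=2^s$ and perform the following steps, each with fresh samples.
>
> 1. Select each arm of the pool independently with probability $1/\ell$. Pull each selected arm $\ell n_s$ times. If its empirical mean minus $4/\sqrt{n_s}$ exceeds $L$, raise $L$ to this value.
> 2. Pull each arm $i$ of the pool $n_s$ times, obtaining the empirical mean $\widehat\mu_{i,s}$. For $1\le r\le K$, let
> $$b_s(r)=\sqrt{2\log(32K/r)/n_s}.$$
> Let $r_s$ be the largest $r$ such that at least $r$ arms of the pool satisfy $\widehat\mu_{i,s}+b_s(r)<L$, and remove the arms that satisfy this for $r=r_s$. If there is no such $r$, put $r_s=0$ and remove nothing.
>
> Stop after $T$ pulls. If the pool or the phases run out earlier, play arbitrarily.

The proof of the following bound is in Appendix D.

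**Theorem 8.** *Under Assumption B, Algorithm 3 satisfies*
$$R_T\le C\,\frac{\log T}{p\,\Delta_{\min}}.$$
*More precisely, if $K\le T$, then*
$$R_T\le1+C\,\frac{\log T}p\sum_{k\ge0}2^k\nu(I_k)\log\frac e{\nu(I_k)}.$$

For fixed $p$ and $\Delta_{\min}$ and large $T$, which is the regime studied by de Heide et al., this matches (2) up to a universal constant.

## 7 Conclusion

With a reservoir of arms, it suffices to protect each good arm with constant probability. The optimal regret is determined by how the remaining error probability is shared among the scales of the gaps. The sharing is free when one scale dominates, and it costs an iterated logarithm when all scales contribute equally.

**Interesting directions.** Corollary 3 concerns a known reservoir. It would be useful to characterize the classes of reservoirs over which a single policy attains it. Theorem 8 has $\log T$ where (2) has $\log(\Delta_{\min}^2T)$, so we do not claim that it is sharp when $\Delta_{\min}$ is close to $T^{-1/2}$.

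## A Proofs of Section 3

Throughout the appendices, each arm comes with an infinite reward sequence drawn in advance.

### A.1 Proof of Theorem 1

**Bound on the pulls of a poor arm.** For an arm with gap $\Delta$, let $\bar\tau$ be the first $n$ with $U(n)<\mu^\star-\Delta/2$. If $\Delta\in I_k$ with $k<m$, then $\Delta/2>2d_k$. Lemma 9(b) with $\eta=1$ gives, conditionally on the arm,
$$\mathbb E\bar\tau\le C4^k\log(e/\pi_k).\tag{3}$$
For smaller gaps we use the trivial bound of $T$ pulls. Averaging over a new arm,
$$\mathbb E\big[\Delta\min(\bar\tau,T)\mathbf 1\{\Delta>2\varepsilon\}\big]\le CH_\varepsilon(\pi).\tag{4}$$

**Algorithm 1.** Let $Z$ be the smallest gap of a safe sampled arm, with $Z=1$ if there is none. For $x<1$,
$$\mathbb P(Z>x)\le(1-F(x)/2)^K\le e^{-KF(x)/2}.$$
If an arm has gap $\Delta>2Z$, then some safe arm always has index above $\mu^\star-\Delta/2$. The former arm is therefore pulled at most $\bar\tau$ times. By (4),
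$$R_T\le2T\,\mathbb E\max(Z,\varepsilon)+CKH_\varepsilon(\pi).$$
Integrating the tail of $Z$ gives the first bound.

**Algorithm 2.** Consider the infinite sequence of arms that the reservoir would supply. Let $G$ be the position of the first safe arm with gap at most $\varepsilon$. This arm is never abandoned, and $\mathbb EG\le2/F(\varepsilon)$.

An arm with $\Delta>2\varepsilon$ is pulled at most $\min(\bar\tau,T)$ times. The event $\{G\ge i\}$ is independent of arm $i$. By (4), these arms therefore cost at most $C\,\mathbb E[G]\,H_\varepsilon(\pi)$ in total. The other arms cost at most $2\varepsilon T$. ∎

### A.2 Proof of Lemma 4

For (i) and (ii), we subtract $xt$ from $Y_t$ and assume $x=0$. The density of $\mathbb P_v$ with respect to $\mathbb P_0$ at a bounded stopping time $t$ is $\Lambda^v_t=\exp(vY_t-v^2t/2)$.

**Proof of (i).** For $v_0>0$, let
$$\sigma=\min\big\{v_0^{-2},\ \inf\{t:|Y_t|=1/v_0\}\big\},\qquad B=\{\tau>\sigma\}.$$
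Since $\Lambda_\sigma^{v_0}\ge e^{-3/2}$,
$$\mathbb E_0[\tau\wedge\sigma]\le4.5\,\mathbb E_{v_0}\tau.\tag{5}$$
On $B$ we have $v_0^2\big(Y_{\tau\wedge\sigma}^2+(\tau\wedge\sigma)\big)\ge1$. Optional stopping gives $\mathbb E_0Y^2_{\tau\wedge\sigma}=\mathbb E_0[\tau\wedge\sigma]$. Hence
$$\mathbb P_0(B)\le9v_0^2\,\mathbb E_{v_0}\tau.\tag{6}$$
It follows that
$$aN\le\mathbb E_0[\tau\wedge\sigma]+N\mathbb P_0(B)\le(4.5+9Nv_0^2)\,\mathbb E_{v_0}\tau,$$
which proves (i).

**Proof of (ii).** Let $D$ contain one point of the set in each interval $I_k$ that it meets. We may assume that $D$ is nonempty. Define $\sigma$ and $B$ as above with $v_0=\max D$. By (5) and (6),
$$\mathbb E_0[\tau\wedge\sigma]\le4.5\,aj/v_0^2,\qquad\mathbb P_0(B)\le9aj.\tag{7}$$
All the estimates below take place on $B$, which is what keeps the errors proportional to $a$.

Define $\theta$ by $1/(1-4\theta)=1+\eta/2$, and put
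$$\varrho=\frac\theta{27j},\qquad u=\frac j{1-4\theta}.$$
At most $2+\log_2(1/\varrho)$ points of $D$ exceed $\varrho v_0$. Fix any other point $v\in D$, and let
$$t_1=\varrho^2/v^2,\qquad t_2=u/v^2,\qquad E_v=\{t_1<\tau\le t_2\}.$$
Then $\sigma\le v_0^{-2}\le t_1\le16\varrho^2N$. In particular, $\{\tau>t_1\}\subset B$.

*Step 1: under $\mathbb P_v$, the rule often stops in the window.* We have
$$\tau\le(\tau\wedge\sigma)+t_1\mathbf 1_B+N\mathbf 1\{\tau>t_1\}.$$
Taking expectations and using (7),
$$\mathbb P_0(\tau>t_1)\ge a-13.5\,ajt_1/N\ge(1-\theta)a.$$
Next, $1-e^z\le-z$, and $\mathbb E_0[|Y_{t_1}|\mid\mathcal F_\sigma]\le1/v_0+\sqrt{t_1}\le2\sqrt{t_1}$. Therefore
$$\mathbb P_0(\tau>t_1)-\mathbb P_v(\tau>t_1)\le\mathbb E_0\big[\mathbf 1_B\,(v|Y_{t_1}|+v^2t_1/2)\big]\le3\varrho\,\mathbb P_0(B)\le\theta a.$$
Markov's inequality gives $\mathbb P_v(\tau>t_2)\le aj/u=(1-4\theta)a$. Together, these bounds give
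$$\mathbb P_v(E_v)\ge2\theta a.$$

*Step 2: change of measure.* Since $\Lambda^v_\sigma\le e$, (7) gives $\mathbb P_v(B)\le25aj$. Under $\mathbb P_v$, the process $W_t=Y_t-vt$ is a standard Brownian motion. Put $y=\sqrt{2u\log(25j/\theta)}$. By the strong Markov property and the Brownian maximal inequality,
$$\mathbb P_v\Big(B,\ \sup_{t\le t_2}v(W_{\sigma+t}-W_\sigma)>y\Big)\le25aj\,e^{-y^2/(2u)}=\theta a.$$
On the part of $E_v$ outside this event,
$$\log\Lambda^v_\tau=\log\Lambda^v_\sigma+v(W_\tau-W_\sigma)+v^2(\tau-\sigma)/2\le1+y+u/2.$$
Consequently,
$$\mathbb P_0(E_v)\ge\theta a\,e^{-1-y-u/2}.$$

*Step 3: counting.* The event $E_v$ requires $\varrho/\sqrt\tau<v\le\sqrt{u/\tau}$. Each outcome therefore belongs to at most $2+\log_2(\sqrt u/\varrho)$ of the events $E_v$, and all of them lie in $B$. Summing their probabilities and using (7),
$$|D|\le2+\log_2\frac1\varrho+\frac{9j}\theta\Big(2+\log_2\frac{\sqrt u}\varrho\Big)e^{1+y+u/2}.$$
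Here $u/2=(1+\eta/2)j/2$ and $y=O_\eta(\sqrt{j\log(2j)})$. The right side is thus at most $C_\eta e^{(1+\eta)j/2}$.

**Proof of (iii).** We return to general $x$. Consider the $k<\lceil\log_2\sqrt N\rceil$ for which $I_k$ contains a point above $2x$. If there is none, there is nothing to prove. For each such $k$, let
$$j_k=\inf\big\{(\Delta-x)^2\,\mathbb E_\Delta\tau/a:\ \Delta\in I_k,\ \Delta>2x\big\}.$$
For these $\Delta$, the difference $v=\Delta-x$ lies in $[\Delta/2,\Delta]$ and is at least $1/(4\sqrt N)$. Part (i) gives $j_k\ge1/224$.

Each dyadic interval for $v$ corresponds to at most two dyadic intervals for $\Delta$. Part (ii) with $\eta=1$ therefore gives $\#\{k:j_k<j\}\le Ce^j$ for all $j\ge1$. Hence $S:=\sum_ke^{-2j_k}\le C$.

Take $\pi_k=e^{-2j_k}/S$ for these $k$, and $\pi_k=0$ for the others. Then $\log(e/\pi_k)=1+2j_k+\log S\le Cj_k$. Since $\mathbb E_\Delta\tau\ge aj_k4^k$, the claim follows. ∎

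### A.3 Proof of Theorem 2

**Reduction to one arm.** Number the arms in the order in which they are drawn. Let $\tau_i\le T$ be the number of pulls of arm $i$, which is zero if it is never drawn.

The event $\{\tau_i>n\}$ is determined by the first $n$ rewards of arm $i$, the reward sequences of the other arms, and the policy's randomness. The last two are independent of arm $i$. So $\tau_i$ is a stopping time as in Lemma 4, and
$$R_T=\sum_i\int\Delta\,\mathbb E_\Delta\tau_i\,d\nu(\Delta),\qquad T=\sum_i\int\mathbb E_\Delta\tau_i\,d\nu(\Delta).\tag{8}$$

**Putting things together.** Fix $x\le\varepsilon$ and apply Lemma 4 with $N=T$. We use part (iii) for gaps above $2^{-m}$ and part (i) for the others. This gives
$$\int_{\Delta>2\varepsilon}\Delta\,\mathbb E_\Delta\tau_i\,d\nu\ge cH_\varepsilon\,\frac{\mathbb E_x\tau_i}T,$$
which also holds trivially when $\mathbb E_x\tau_i=0$.

Let $T_\varepsilon$ be the expected number of pulls of arms with gap at most $\varepsilon$. Integrate over $x\in[0,\varepsilon]$ with respect to $\nu$, and sum over $i$. We obtain
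$$F(\varepsilon)R_T\ge cH_\varepsilon T_\varepsilon/T.$$
This proves the theorem when $T_\varepsilon\ge T/2$. Otherwise, $R_T\ge\varepsilon(T-T_\varepsilon)\ge\varepsilon T/2$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 5

**Upper bound.** Apply Theorem 1 with $\varepsilon=0$. Its integral is at most $CK^{-1/\beta}$. Moreover, $w_k\le c_22^{k(1-\beta)}$, and the last term of $H_0(\pi)$ is at most $c_2T^{(1-\beta)/2}$. We make the following choices.

| Case | Profile | Bound on $H_0(\pi)$ | $K$ |
|---|---|---|---|
| $\beta<1$ | $\pi_k\propto2^k$ | $CT^{(1-\beta)/2}$ | $\lceil T^{\beta/2}\rceil$ |
| $\beta=1$ | $\pi_k=1/m$ | $Cm\log(em)$ | $\lceil\sqrt{T/(m\log(em))}\rceil$ |
| $\beta>1$ | $\pi_k\propto2^{-k}$ | $C$ | $\lceil T^{\beta/(\beta+1)}\rceil$ |

In each case, $TK^{-1/\beta}+KH_0(\pi)\le Cr_T$.

**Lower bound.** Choose an integer $q\ge1$ with $c_22^{-q\beta}\le c_1/2$. Then $F(2^{-k})-F(2^{-k-q})\ge c_12^{-k\beta}/2$. Hence
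$$\text{among any }q\text{ consecutive values of }k,\text{ one satisfies }\nu(I_k)\ge c2^{-k\beta}.\tag{9}$$
Also, for a probability vector $\pi$ and any set of $n$ indices, Jensen's inequality gives
$$\sum\log(e/\pi_k)\ge n\log(en),\tag{10}$$
where the sum is over that set.

Take $\varepsilon=r_T/T$, so that $\varepsilon\ge2^{-m}$.

- If $\beta>1$, apply (9) to the first $q$ intervals. This gives $H_\varepsilon\ge c$.
- If $\beta<1$, apply (9) to the last $q$ intervals contained in $(2\varepsilon,1]$. This gives $H_\varepsilon\ge c\varepsilon^{\beta-1}$.
- If $\beta=1$, at least $c\log T$ of the weights $w_k$ exceed a positive constant. By (10), $H_\varepsilon\ge c\log T\log\log T$.

Since $F(\varepsilon)\le c_2\varepsilon^\beta$, we have $H_\varepsilon/F(\varepsilon)\ge cr_T$ in all three cases. Theorem 2 concludes the proof. ∎

### B.2 Proof of Theorem 6

Put $Q=\log T\log\log T$ and fix $\eta\in(0,1/4)$. Asymptotic notation refers to $T\to\infty$ with $\eta$ fixed.

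**Lower bound.** Let $\lambda=\sqrt{2(1-4\eta)Q/T}$. By (8), the bound $R_T\ge\lambda T$ follows if every stopping time $\tau\le T$ satisfies
$$\int_0^\lambda(\lambda-x)\,\mathbb E_x\tau\,dx\ \le\ \Gamma:=\int_\lambda^1(\Delta-\lambda)\,\mathbb E_\Delta\tau\,d\Delta.\tag{11}$$

Fix $x\le\lambda$ with $a=\mathbb E_x\tau/T>0$, and let $j=2\log\log T/(1+2\eta)$. By Lemma 4(ii), we have $\mathbb E_{x+v}\tau>aj/v^2$ for all $v\in[\lambda/\eta,1/2]$ outside at most
$$C_\eta(\log T)^{(1+\eta)/(1+2\eta)}=o(\log T)$$
dyadic intervals.

The range $[\lambda/\eta,1/2]$ has measure $(\frac12-o(1))\log T$ for $dv/v$, and each dyadic interval has measure $\log2$. On this range, $x+v\le1$ and $x+v-\lambda\ge(1-\eta)v$. Therefore
$$\Gamma\ge(1-\eta)\,aj\,\big(\tfrac12-o(1)\big)\log T\ge(1-4\eta)\,aQ$$
for large $T$, uniformly in $x$ and $\tau$.

Thus $\mathbb E_x\tau\le2\Gamma/\lambda^2$ for every $x\le\lambda$. Integrating against $\lambda-x$ gives (11).

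**Upper bound.** Now let $\lambda=\sqrt{2Q/T}$, and run Algorithm 2 with level $\mu^\star-\lambda$. In the index (1), use all the values $d_k=(1+\eta)^{-k}$, $k\ge0$, that are at least $\eta\lambda/4$. Take the $\gamma_k$ equal, with sum $\eta$.

Then $\log(1/\gamma_k)=(1+o(1))\log\log T$, and every arm is safe with probability at least $1-\eta$. The position $G$ of the first safe arm with gap at most $\lambda$ satisfies $\mathbb EG\le1/((1-\eta)\lambda)$.

Consider an arm with $g=\Delta-\lambda\ge\eta\lambda$. Some $d_k$ lies in $[g/(2+2\eta),g/2]$. By Lemma 9(b), the expected number of pulls of this arm is at most
$$\big(2(1+\eta)^2+o(1)\big)\frac{\log\log T}{g^2}.$$
Moreover,
$$\int_{\eta\lambda}^1\frac{g+\lambda}{g^2}\,dg=\big(\tfrac12+o(1)\big)\log T.$$
As in Appendix A.1, these arms therefore cost at most
$$\frac{(1+\eta)^2+o(1)}{1-\eta}\cdot\frac Q\lambda.$$

It remains to count the arms with gap at most $\lambda'=(1+\eta)\lambda$. The first of them has a gap uniform on $[0,\lambda']$. With probability at least $(1-\eta)/(1+\eta)\ge1-2\eta$, it is safe and has gap at most $\lambda$, in which case no later arm is drawn. These arms thus cost at most $(\frac12+2\eta)\lambda'T$.

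Finally, $Q/\lambda+\lambda T/2=\sqrt{2QT}$. Letting $\eta\to0$ in both bounds proves the theorem. ∎

## C Proof of Theorem 7

Let $V=1$ if $\beta>2$, and $V=\log T\log\log T$ if $\beta=2$. In both cases $\rho_T^\beta=V/T$. Put $\varepsilon=\kappa\rho_T$, where the constant $\kappa$ is chosen separately for each bound. The constants below do not depend on $\kappa$ once $T$ is large.

**Upper bound.** Take $K=\lceil2\log(3/\delta)/(c_1\varepsilon^\beta)\rceil$. Use the profile $\pi_k\propto2^{-k}$ if $\beta>2$, and the uniform profile if $\beta=2$. Then
$$\sum_{k<m}4^k\nu(I_k)\log(e/\pi_k)\le CV,$$
and every gap above $2\varepsilon$ lies in some $I_k$ with $k<m$.

We use the notation of Appendix A.1. The tail bound on $Z$, Markov's inequality and (3) show that each of the following fails with probability at most $\delta/3$:

- $Z\le\varepsilon$;
- at most $M$ sampled arms have gap at most $2\varepsilon$, where $M$ depends on $\delta,\beta,c_1,c_2$ only;
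- $\sum_{i:\Delta_i>2\varepsilon}\bar\tau_i\le C_\delta\,\varepsilon^{-\beta}V=C_\delta T/\kappa^\beta$.

Choose $\kappa$ so large that $C_\delta/\kappa^\beta<1/(M+1)$. When all three statements hold, the arms with gap above $2\varepsilon$ receive fewer than $T/(M+1)$ pulls in total. Some other arm then receives more than $T/(M+1)$ pulls. The most pulled arm therefore has gap at most $2\varepsilon$.

**Lower bound.** Let $N=\lceil\varepsilon^{-2}\rceil$, which is at most $T$ for large $T$. Extend the policy by pulling its recommended arm $N$ more times. Let $\tau_i$ be the minimum of $N$ and the number of pulls of arm $i$. As in Appendix A.3, this is a stopping time. It equals $N$ for the recommended arm, and $\sum_i\tau_i\le2T$.

By Lemma 4(iii), (9) and (10), every $x\le\varepsilon$ satisfies
$$\int\mathbb E_\Delta\tau_i\,d\nu\ \ge\ c\,\frac{\mathbb E_x\tau_i}N\,\min_\pi\sum_k4^k\nu(I_k\cap(2\varepsilon,1])\log\frac e{\pi_k}\ \ge\ cV\,\frac{\mathbb E_x\tau_i}N.$$
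Integrate over $x\in[0,\varepsilon]$ with respect to $\nu$, and sum over $i$. We obtain
$$2TF(\varepsilon)\ge cV\,\mathbb P(\text{simple regret}\le\varepsilon).$$
This probability is therefore at most $C\kappa^\beta$, which is below $1/2$ for small $\kappa$. ∎

## D Proof of Theorem 8

If $K>T$, the first claim follows from $R_T\le T$. Assume that $K\le T$.

For the analysis, we run all $\ell$ phases without the time limit, and we draw every $\widehat\mu_{i,s}$ in advance. Since $b_s$ is decreasing and $r_s$ is maximal, exactly $r_s$ arms are removed in phase $s$. Hence $\sum_sr_s\le K$.

**Good event.** Let $\mathfrak E_s$ be the event that at least $4\ell$ optimal arms remain after the first $s$ phases. These events are decreasing in $s$. We show that $\mathbb P(\mathfrak E_\ell^c)\le1/T$.

By Chernoff's bound, the initial pool contains at least $8\ell$ optimal arms, except with probability $e^{-2\ell}\le T^{-2}$. Mark the first $8\ell$ of them.

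Each candidate value for $L$ in step 1 exceeds the mean of its arm with probability at most $e^{-8\ell}$. There are at most $K\ell\le T^2$ candidates. So $L\le\mu^\star$ throughout, except with probability $T^{-6}$.

Let $q=(q_0,\dots,q_{\ell-1})$ be positive integers with sum at most $2\ell$. There are $\binom{2\ell}\ell\le4^\ell$ such vectors. Call a marked arm $i$ *underestimated for $q$* if, for some $s$,
$$\widehat\mu_{i,s}<\mu^\star-\sqrt{2\log(32\ell/q_s)/n_s}.$$
For fixed $q$, these events are independent across marked arms, and each has probability at most $\sum_sq_s/(32\ell)\le1/16$. The probability that, for some $q$, at least $4\ell$ marked arms are underestimated is therefore at most
$$4^\ell\cdot2^{8\ell}\cdot16^{-4\ell}=2^{-6\ell}\le T^{-6}.$$

Now take $q_s=\max\{1,\lceil\ell r_s/K\rceil\}$. This vector has sum at most $2\ell$, and $r_s/K\le q_s/\ell$. When $L\le\mu^\star$ throughout, every removed marked arm is underestimated for this $q$. Hence
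$$\mathbb P(\mathfrak E_\ell^c)\le T^{-2}+2T^{-6}\le1/T.$$

**Bound on the level.** From now on, we condition on the reward distributions of the sampled arms. Let $L_s$ be the level after step 1 of phase $s$.

On $\mathfrak E_s$, some optimal arm is selected in that step, except with conditional probability $(1-1/\ell)^{4\ell}\le e^{-4}$. The empirical mean of the first such arm is at least $\mu^\star-4/\sqrt{n_s}$, except with probability $e^{-8}$. Thus, given the past and on $\mathfrak E_s$, we have $L_s\ge\mu^\star-8/\sqrt{n_s}$ with probability at least $3/4$.

Fix $k$ and put $g=2^{-k-1}$. Define $s_k$ by $2^{s_k}=1024/g^2$, so that $8/\sqrt{n_s}\le g/4$ for $s\ge s_k$. Since the level never decreases,
$$\mathbb P(\mathfrak E_s,\ L_s<\mu^\star-g/4)\le4^{-(s-s_k+1)}\qquad(s\ge s_k).\tag{12}$$

**Bound on the number of suboptimal arms.** Let $N_{k,s}$ be the number of arms with gap in $I_k$ that are in the pool at the start of phase $s$. Write $K_k=N_{k,0}$, and suppose that $K_k\ge1$.

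Assume that $L_s\ge\mu^\star-g/4$. Call one of these arms *typical* in phase $s$ if $\widehat\mu_{i,s}\le\mu_i+g/4$. A typical arm satisfies $\widehat\mu_{i,s}<L_s-g/2$.

Suppose that $r\ge1$ typical arms survive the phase. If $b_s(r)\le g/2$, these arms show that $r_s\ge r$. Then $b_s(r_s)\le g/2$, so they are all removed, a contradiction. Hence $b_s(r)>g/2$, that is,
$$r<32Ke^{-n_sg^2/8}.$$

The expected number of arms that are not typical is at most $K_ke^{-n_sg^2/32}$. Together with (12), this gives, for $s\ge s_k$,
$$\mathbb E[N_{k,s+1}\mathbf 1_{\mathfrak E_{s+1}}]\le K_k4^{-(s-s_k+1)}+K_ke^{-n_sg^2/32}+\min\{K_k,\,32Ke^{-n_sg^2/8}\}.$$

Multiply by $n_{s+1}=2n_s$ and sum over $s\ge s_k$. The first two terms contribute at most $CK_k/g^2$.

For the third term, put $z=\log(32K/K_k)\ge1$. The phases with $n_s\le16z/g^2$ contribute at most $CK_kz/g^2$. In later phases the minimum is at most $K_ke^{-n_sg^2/16}$, so they contribute at most $CK_k/g^2$.

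Using $N_{k,s}\le K_k$ for $s\le s_k$, we conclude that
$$\sum_{s<\ell}n_s\,\mathbb E[N_{k,s}\mathbf 1_{\mathfrak E_s}]\le\frac{CK_k}{g^2}\log\frac{32K}{K_k}.\tag{13}$$

**Putting things together.** On $\mathfrak E_\ell$, the phases last at least $4(2^\ell-1)\ge T$ rounds, so they contain all the actual pulls. The complementary event contributes at most 1 to the regret.

Given the past, each arm of the pool is pulled $2n_s$ times on average in phase $s$. A pull of an arm with gap in $I_k$ costs at most $2g$. By (13), after averaging over the sampled arms,
$$R_T\le1+C\sum_k2^k\,\mathbb E\Big[K_k\log\frac{32K}{K_k}\Big].$$
The function $x\mapsto x\log(32K/x)$ is concave, and $\mathbb EK_k=K\nu(I_k)$. Jensen's inequality and $K\le C\log T/p$ give the second claim.

For the first claim, note that $x\log(e/x)\le1$ on $[0,1]$, and that $\nu(I_k)=0$ unless $2^k\le1/\Delta_{\min}$. The sum in the second claim is therefore at most $2/\Delta_{\min}$. ∎

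## E Useful results

The following properties of the index are standard. We include their proofs for completeness.

**Lemma 9.** *Consider an arm with mean $\mu$ and the index (1).*

*(a) The arm is safe with probability at least $1-\sum_k\gamma_k$.*

*(b) Let $g>d_k$ for some $k$, and let $\tau$ be the first $n\ge1$ with $U(n)<\mu+g$. For every $\eta\in(0,1]$,*
$$\mathbb E\tau\le1+\frac{(1+\eta)\log(1/\gamma_k)}{2d_k(g-d_k)}+\frac8{\eta^2(g-d_k)^2}.$$

*Proof.* Put $S_n=n(\widehat\mu(n)-\mu)$ and $h_k=\log(1/\gamma_k)/(2d_k)$.

For (a), the process $\exp(-2d_kS_n-2d_k^2n)$ is a nonnegative supermartingale starting at 1. By Ville's inequality,
$$\mathbb P(\exists n:\ S_n<-nd_k-h_k)\le e^{-2d_kh_k}=\gamma_k.$$
A union bound over $k$ proves (a).

For (b), the event $\tau>n$ implies $S_n\ge n(g-d_k)-h_k$. If $n\ge(1+\eta)h_k/(g-d_k)$, the right side is at least $n\eta(g-d_k)/2$. For such $n$,
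$$\mathbb P(\tau>n)\le e^{-n\eta^2(g-d_k)^2/8}.$$
Bounding the earlier terms by one in $\mathbb E\tau=1+\sum_{n\ge1}\mathbb P(\tau>n)$ and summing the geometric series proves (b). ∎
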